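# A Critical Discount Factor for Sparsity Control in Regularized Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Yang and Zhang characterized the regularizers that give a Markov decision process (MDP) a sparse optimal policy, and found the limits of its sparsity as the regularization coefficient $\lambda$ tends to $0$ and to $\infty$. We describe the whole range of $\lambda$. For every sparse regularizer in their framework, we give optimal conditions for keeping or dropping an action at a given $\lambda$, and we determine two exact thresholds on the discount factor. The support grows with $\lambda$ in every MDP if and only if the discount is at most the first. Sparsity curves approximate every continuous curve with values in $[1/|\mathcal A|,1]$ if and only if it exceeds the second. For Tsallis entropy of index $1<q\le2$, the worst-case number of support changes jumps from linear to exponential at the first threshold. In that case a single inequality also characterizes the probabilities that a repeatedly dropped action can regain.

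## 1 Introduction

A sparse regularizer lets a reinforcement learning agent randomize over a few actions and exclude the rest. The coefficient $\lambda$ is meant to set how many actions remain. Tuning it by bisection, or permanently discarding actions while it is lowered, presumes that the support of the optimal policy grows with $\lambda$.

Lee, Choi and Oh [2] introduced sparse MDPs with the quadratic Tsallis entropy, whose optimal policy is a *sparsemax* of the Q-values. They argue that the support grows with the coefficient. Their argument holds the Q-values fixed, although these depend on the coefficient too. Li, Yang and Zhang [1] treat a general bonus $\lambda\phi(\pi(a|s))$. They show that sparsity is possible exactly when $x\phi(x)$ has finite slope at $0$. In that case the policy becomes uniform as $\lambda\to\infty$ and, in the absence of ties, deterministic as $\lambda\to0$. Later work gives sharp error rates for Shannon entropy [5], and exact thresholds and a monotonicity criterion for linear programs with a squared-norm penalty [6, 7]. To our knowledge, the support of a regularized MDP between the two limits has not been characterized.

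In this paper we show that its behavior is governed by the largest discounted bonus that can be collected after the current step. We first replace the two limits of [1] by optimal conditions that hold at every $\lambda$ (Theorem 1). We then give a necessary and sufficient condition for monotone support (Theorem 2). When it fails, we determine how much probability a dropped action can regain (Theorem 3), when the sparsity can be prescribed at will (Theorem 4), and how often the support can change (Theorem 5). For sparsemax with $n$ actions and discount $\gamma$, the results read as follows.

| Discount | Behavior as $\lambda$ increases |
|---|---|
| $\gamma\le\frac{2n}{n^2+1}$ | Supports are nested in every MDP. |
| $\gamma>\frac{2n}{n^2+1}$ | One action can leave and return a number of times exponential in the number of states. The peak probabilities between its successive exits have sum less than $\frac{\gamma(n^2+1)-2n}{2n^2(1-\gamma)}$, and this constant is optimal. |
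| $\gamma>\frac{2n}{3n-1}$ | On a compact interval, the fraction of actions in use can approximate any continuous function with values in $[1/n,1]$. This fails for all other $\gamma$. |

## 2 Notation and preliminaries

**Markov decision processes.** An MDP has a finite state space $\mathcal S$, an action space $\mathcal A$ of size $n\ge2$, a transition kernel $\mathbb P$, real rewards $r$, and a discount $\gamma\in(0,1)$. Its optimal values are $V^*$ and $Q^*$, and $R=\max r-\min r$. Throughout, $n$, $\gamma$ and the regularizer are fixed. "Every MDP" refers to all choices of $\mathcal S$, $\mathbb P$ and $r$. Vector inequalities are coordinatewise, and $\mathbf 1$ is the all-ones vector.

**Optimality condition.** The regularized problem is

$$V_\lambda(s)=\max_\pi\ \mathbb E\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)+\lambda\phi(\pi(a_t|s_t))\big)\ \Big|\ s_0=s\Big].\tag{1}$$

Put $f(x)=x\phi(x)$. For a finite vector $z$ of scores, let

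$$M(z)=\max_p\sum_b\big(p_bz_b+f(p_b)\big),\tag{2}$$

where $p$ ranges over probability vectors. Under Assumption 1 below, the standard contraction argument [1, 3] shows that $V_\lambda$ is the unique solution of

$$V_\lambda(s)=\lambda M\big(Q_\lambda(s,\cdot)/\lambda\big),\qquad Q_\lambda(s,a)=r(s,a)+\gamma\,\mathbb E_{s'|s,a}V_\lambda(s').\tag{3}$$

The optimal policy $\pi_\lambda(\cdot|s)$ is the unique maximizer in (2) for the scores $Q_\lambda(s,\cdot)/\lambda$. Its support and its *sparsity curve* are

$$A_\lambda(s)=\{a:\pi_\lambda(a|s)>0\},\qquad \delta(\lambda)=\frac1{n|\mathcal S|}\sum_s|A_\lambda(s)|.$$

The policy is unchanged if $r$ is shifted by a constant, or if $r$ and $\lambda$ are scaled together. So each of our examples can be given rewards in $[0,1]$ after rescaling $\lambda$.

## 3 Sparsity in regularized MDPs

### 3.1 Assumption for regularizers

**Assumption 1.** The function $f$ is strictly concave and continuously differentiable on $[0,1]$, and $f(0)=f(1)=0$.

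This is equivalent to Assumptions 1 and 2 of [1] together with $f'(0)<\infty$. The last condition loses nothing, since otherwise every action is always in the support [1, Theorem 2]. Define

$$\psi(x)=f'(0)-f'(x),\qquad \ell_m=\psi(1/m),\qquad L=\frac{\gamma}{1-\gamma}\,\phi(1/n).$$

Then $\ell_1>\dots>\ell_{n-1}>0$. The number $\ell_m$ is the lead in score at which $m$ tied actions exclude another action. The number $\lambda L$ is the largest bonus available after the current step. Since $L$ increases from $0$ to $\infty$ with $\gamma$, a threshold on $L$ is a threshold on the discount.

Let $G$ be the inverse of $\psi$ on $[0,\ell_1]$, extended by $0$ on the left and by $1$ on the right. For $\varepsilon\in(0,1]$, set

$$U=\Big\{x\in\mathbb R^{n-1}:\sum_bG(x_b)<1\Big\},\qquad U_\varepsilon=\Big\{x\in\mathbb R^{n-1}:\sum_bG(x_b+\psi(\varepsilon))\le1-\varepsilon\Big\}.$$

If $x$ lists the leads of the other actions over $a$, then $a$ has positive probability exactly when $x\in U$. It has probability at least $\varepsilon$ exactly when $x\in U_\varepsilon$ (Lemma 1).

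The *Tsallis regularizer* of index $q>1$ is any positive multiple of $(1-x^{q-1})/(q-1)$. *Sparsemax* is the case $\phi(x)=(1-x)/2$, for which $\psi(x)=x$.

### 3.2 Optimality and sparsity

We start with a single value of $\lambda$. The proof is in Appendix B.

**Theorem 1.** *Fix $\lambda>0$ and a state $s$, and let $\Delta_b=V^*(s)-Q^*(s,b)$.*

*(a) We have*

$$\sum_{b\ne a}G\Big(\frac{\Delta_a-\Delta_b}{\lambda}+L\Big)<1\ \Longrightarrow\ a\in A_\lambda(s),$$

$$\sum_{b\ne a}G\Big(\frac{\Delta_a-\Delta_b}{\lambda}-L\Big)\ge1\ \Longrightarrow\ a\notin A_\lambda(s).$$

*Whenever one of these hypotheses fails, its conclusion fails in a three-state MDP with the same gaps at $s$.*

*(b) If exactly $m<n$ actions are optimal at $s$, then every action with $\Delta_a\ge\lambda(L+\ell_m)$ is dropped. Optimal actions are kept in every MDP and for every $\lambda$ if and only if $L<\ell_{n-1}$.*

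*(c) For all $a,b$, we have $|\psi(\pi_\lambda(a|s))-\psi(\pi_\lambda(b|s))|\le R/((1-\gamma)\lambda)$. Moreover, $\delta(\lambda)=1$ for $\lambda>R/((1-\gamma)\ell_{n-1})$.*

*The constants in (b) and (c) are optimal.*

Parts (b) and (c) imply both limits in [1, Theorem 3]. The limit as $\lambda\to0$ requires unique optimal actions, since zero rewards give the uniform policy for every $\lambda$. The sufficient condition in (b) for $m=1$ is implicit in the proof in [1].

**Monotone control of the sparsity.** Call $c\ge0$ *admissible* if

$$tx+(1-t)c\mathbf 1\in U\qquad\text{for all }x\in U,\ t\in(0,1].$$

Let $L_*$ be the supremum of the admissible numbers. It depends only on $\phi$ and $n$.

**Theorem 2.** *The following are equivalent.*

1. *$L\le L_*$.*
2. *In every MDP, $A_\lambda(s)\subseteq A_{\lambda'}(s)$ for all $s$ and all $0<\lambda<\lambda'$.*
3. *In every MDP, $\delta$ is nondecreasing.*

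**Proposition 1.** *Always $0\le L_*\le\ell_{n-1}$. If $n=2$ or $f'$ is convex, then $U$ is convex and $L_*=\ell_{n-1}$. If $\psi$ has a continuous positive derivative on $(0,1]$, then*

$$L_*=\inf_p\ \frac{\sum_{b:p_b>0}\psi(p_b)/\psi'(p_b)}{\sum_{b:p_b>0}1/\psi'(p_b)},\tag{4}$$

*where $p$ ranges over probability vectors of length $n-1$.*

Both are proved in Appendix C. For Tsallis regularizers with $1<q\le2$, monotone control therefore holds exactly when

$$\frac{\gamma}{1-\gamma}\le\frac{q\,(n-1)^{1-q}}{1-n^{1-q}}.$$

For sparsemax this is $\gamma\le2n/(n^2+1)$, the exact range in which the monotonicity asserted in [2] holds.

If $n\ge3$ and $\psi'(0+)=0$, taking $p=(1-\varepsilon,\varepsilon,0,\dots,0)$ with $\varepsilon\to0$ in (4) gives $L_*=0$. This covers every Tsallis index $q>2$ and the regularizer $\cos(\pi x/2)$ of [1]. With at least three actions, these regularizers lose monotone control at every positive discount.

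### 3.3 Properties of the regularization path

**Returns of a dropped action.** The next result measures how far monotonicity can fail.

**Definition 1.** A sequence $(\varepsilon_1,\dots,\varepsilon_N)\in(0,1]^N$, with $N\ge0$, is *attainable* if there are an MDP, a pair $(s,a)$ and coefficients $0<\lambda_0<\mu_0<\lambda_1<\dots<\lambda_N<\mu_N$ such that

$$\pi_{\lambda_0}(a|s)>0,\qquad \pi_{\mu_j}(a|s)=0\ \ (j\ge0),\qquad \pi_{\lambda_j}(a|s)\ge\varepsilon_j\ \ (j\ge1).$$

Define

$$\sigma(x)=\sup\{t:x+t\mathbf 1\in U\},\qquad \omega(\varepsilon)=\inf_{x\in U_\varepsilon}\sigma(x).$$

Thus $\omega(\varepsilon)$ is the least loss of score that can exclude an action of probability at least $\varepsilon$. The definition of $U_\varepsilon$ gives $\omega(\varepsilon)\ge\psi(\varepsilon)>0$.

**Theorem 3.** *(a) Suppose that $n=2$, or that $\phi$ is a Tsallis regularizer with $1<q\le2$. Then*

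$$\omega(\varepsilon)=\psi(\varepsilon)+\psi\Big(\frac1{n-1}\Big)-\psi\Big(\frac{1-\varepsilon}{n-1}\Big),\tag{5}$$

*and $(\varepsilon_1,\dots,\varepsilon_N)$ is attainable if and only if*

$$\sum_{j=1}^N\omega(\varepsilon_j)<L-L_*.\tag{6}$$

*(b) For every regularizer, an attainable sequence satisfies $\sum_j\omega(\varepsilon_j)<L+\ell_1$. The constant sequence $(\varepsilon,\dots,\varepsilon)$ of length $N$ is attainable if $N\omega(\varepsilon)<L-\ell_1$.*

The proof is in Appendix D. For every regularizer, the largest number of returns of height $\varepsilon$ is thus $L/\omega(\varepsilon)+O(1)$ as $\gamma\to1$, with no restriction on the number of states. For sparsemax, $\omega(\varepsilon)=n\varepsilon/(n-1)$, and (6) gives the constant in the introduction.

**Prescribed sparsity.** The curve $\delta$ counts an action however small its probability is, so it can behave much more freely.

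**Theorem 4.** *Let $1\le m\le n-1$. If $L>\ell_m$, the following hold.*

*(a) Let $B_0\subset\mathcal A$ have $m$ elements, and let $B_1,\dots,B_J\subseteq\mathcal A$ contain $B_0$. Let $I_1,\dots,I_J$ be disjoint open intervals with closures in $(0,\Lambda)$, where $\Lambda<\infty$. Then some MDP with $J+4$ states has a state $s$ with $A_\lambda(s)=B_j$ for $\lambda\in I_j$, and $A_\lambda(s)=B_0$ for all other $\lambda\in(0,\Lambda]$.*

*(b) Every continuous function from a compact interval in $(0,\infty)$ to $[m/n,1]$ is a uniform limit of sparsity curves.*

*Conversely, if $m=1$ or $f'$ is convex, both statements fail when $L\le\ell_m$.*

For every regularizer, $L>\ell_1$ is therefore necessary and sufficient for the sparsity curves to approximate all continuous functions with values in $[1/n,1]$. At the discount $\gamma=0.99$ used in [1], this holds for their regularizers $(1-x)/2$, $\cos(\pi x/2)$ and $e-e^x$.

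**Number of support changes.** Let $K$ be the number of maximal intervals of $(0,\infty)$, single points included, on which $(A_\lambda(s))_{s\in\mathcal S}$ is constant.

**Theorem 5.** *(a) If $L\le L_*$, then $K\le1+(n-1)|\mathcal S|$.*

*(b) If $1\le m\le n-1$ and $L>\ell_m$, then for every $k\ge0$ there is an MDP with $2k+3$ states in which one action at one state enters or leaves the support at least $(2(n-m))^k$ times.*

*(c) For sparsemax, $K\le(7n)^{4(|\mathcal S|+1)}$ in every MDP.*

When $n=2$ or $f'$ is convex, taking $m=n-1$ shows that the worst case jumps from linear to exponential exactly at $L=L_*$. For sparsemax with any fixed $\gamma$ and large $n$, we may take $m=\lfloor n/2\rfloor$. The worst case for $|\mathcal S|\ge5$ is then $K=n^{\Theta(|\mathcal S|)}$. Theorems 4 and 5 are proved in Appendix E.

## 4 Conclusion

The coefficient controls the sparsity monotonically in every MDP only up to a critical discount, which we have determined for every sparse regularizer. At high discounts the sparsity curve is essentially arbitrary. Even then, the number of returns of a given height is bounded independently of the number of states.

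Two questions remain open. When $L_*<L\le\ell_{n-1}$, which requires $n\ge3$ and a nonconvex $f'$, we have proved that monotonicity fails but have not determined the number of support changes. Also, outside the cases of Theorem 3(a), the necessary and sufficient bounds on $N\omega(\varepsilon)$ differ by $2\ell_1$.

# Appendix

## A Related Work

**Sparse regularization.** Blondel, Martins and Niculae [4] relate sparsity of the maximizer in (2) to a separation margin, which is our $\ell_1$. Lemma 1 is a form of the optimality conditions in [1, 4]. The estimate $0\le Q_\lambda-Q^*\le\lambda L$ appears in [1, Appendix E]. It is also known that future entropy can make a suboptimal action the preferred one [10]. Our constructions use that mechanism.

**Regularized linear programs.** Exact recovery at small coefficients goes back to Mangasarian and Meyer [9], and [6] computes the threshold for a squared-norm penalty. Nonmonotone supports occur in quadratically regularized transport [7, 8], and [7] characterizes the polytopes on which monotonicity holds. That criterion is the closest precedent for Theorem 2. It does not cover (1): in occupancy variables, the sparsemax bonus involves squares divided by state occupancies, so it is not a squared norm.

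**Complexity of regularization paths.** Exponentially long paths are known for support vector machines [11] and the Lasso [12]. Multiplying oscillations by repeated folding is a standard idea, used for example in depth separations for neural networks [13]. Appendix E implements it with regularized Bellman equations, for any regularizer and any discount with $L>\ell_{n-1}$.

## B Proof for Optimality and Sparsity

The first lemma holds for any number of actions, with $U$ and $U_\varepsilon$ taken in the corresponding dimension.

**Lemma 1.** *A probability vector $p$ is the maximizer in (2) if and only if there is $\nu\in\mathbb R$ with*

$$z_b-\nu=\psi(p_b)\ \text{ if }p_b>0,\qquad z_b-\nu\le0\ \text{ if }p_b=0.\tag{7}$$

*In that case, put $x=(z_b-z_a)_{b\ne a}$. Then $p_a>0$ if and only if $x\in U$, and $p_a\ge\varepsilon$ if and only if $x\in U_\varepsilon$.*

**Proof.** Conditions (7) are the KKT conditions of a concave program, with multiplier $\nu+f'(0)$. They give $p_b=G(z_b-\nu)$. With $v=z_a-\nu$, we obtain $p_a=G(v)$ and $\sum_{b\ne a}G(x_b+v)=1-p_a$.

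If $p_a>0$, then $v>0$ and $\sum_bG(x_b)\le1-p_a<1$. If $p_a=0$, then $v\le0$ and this sum is at least $1$.

If $p_a\ge\varepsilon$, then $v\ge\psi(\varepsilon)$ and $\sum_bG(x_b+\psi(\varepsilon))\le1-\varepsilon$. If $p_a<\varepsilon$, then $v<\psi(\varepsilon)$ and this sum is at least $1-p_a>1-\varepsilon$. ∎

Both $U$ and $U_\varepsilon$ are closed under decreasing coordinates. The set $U$ is open, contains $0$, and lies in $(-\infty,\ell_1)^{n-1}$. Also, $c\mathbf 1\in U$ exactly when $c<\ell_{n-1}$. For a fixed pair $(s,a)$ we write

$$x(\lambda)=\Big(\frac{Q_\lambda(s,b)-Q_\lambda(s,a)}{\lambda}\Big)_{b\ne a}.$$

**Lemma 2.** *Put $Q_0=Q^*$. Each function $\lambda\mapsto Q_\lambda(s,b)$ is convex on $[0,\infty)$, with all chord slopes in $[0,L]$. Consequently, for $0<\lambda<\lambda'$ and $t=\lambda/\lambda'$,*

$$x(\lambda')\le t\,x(\lambda)+(1-t)L\mathbf 1.\tag{8}$$

**Proof.** Concavity gives $0\le\sum_bf(p_b)\le\phi(1/n)$. By (1), $V_\lambda(s)$ is a maximum of affine functions of $\lambda$ with slopes in $[0,\phi(1/n)/(1-\gamma)]$. The first claim follows from (3). It gives $\lambda'x(\lambda')\le\lambda x(\lambda)+(\lambda'-\lambda)L\mathbf 1$, which is (8). ∎

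Our examples use absorbing states $o_d$, for $d\ge0$, in which one action has reward $0$ and the others have reward $-d$. Then $V^*(o_d)=0$, and (3) gives

$$\gamma V_\lambda(o_d)=\lambda L\,\rho(d/\lambda),\qquad \rho(t)=\frac{M(0,-t,\dots,-t)}{\phi(1/n)}.\tag{9}$$

The function $\rho$ is continuous and $\rho(0)=1$. For $t\ge\ell_1$, Lemma 1 shows that the maximizer is deterministic and $\rho(t)=0$. We write $h=o_0$, so that $\gamma V_\lambda(h)=\lambda L$.

**Proof for Theorem 1.** (a) By Lemma 2, $x_b(\lambda)$ is within $L$ of $(\Delta_a-\Delta_b)/\lambda$. Lemma 1 gives both implications.

For sharpness, take the states $s,h,o_d$ with $d=\lambda\ell_1$, and set $r(s,b)=-\Delta_b$. If $a$ leads to $o_d$ and all other actions lead to $h$, then $x_b(\lambda)=(\Delta_a-\Delta_b)/\lambda+L$. Exchanging the destinations replaces $+L$ by $-L$. Both MDPs have the prescribed gaps.

(b) If $\Delta_a\ge\lambda(L+\ell_m)$, each optimal action contributes at least $1/m$ to the second sum in (a). If instead all positive gaps equal some $\Delta<\lambda(L+\ell_m)$, that sum is $mG(\Delta/\lambda-L)<1$ for a suboptimal $a$. So the constant is optimal.

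For an optimal $a$, the first sum in (a) is at most $(n-1)G(L)$, with equality when all gaps vanish. This proves the second claim.

(c) The uniform policy gives $(1-\gamma)V_\lambda\ge\min r+\lambda\phi(1/n)$, and always $(1-\gamma)V_\lambda\le\max r+\lambda\phi(1/n)$. Hence any two Q-values differ by at most $R/(1-\gamma)$. The first claim follows because $\psi(p_b)=(z_b-\nu)_+$ in (7). The second follows from Lemma 1.

For sharpness, take two absorbing states with constant rewards $0$ and $R$. At a third state, let $a$ pay $0$ and lead to the first, and let all other actions pay $R$ and lead to the second. Then $x(\lambda)=R\mathbf 1/((1-\gamma)\lambda)$. Thus $a$ is dropped up to and including the stated threshold, and above it the first bound is an equality. ∎

## C Proof for Monotone Control

We first check that the admissible numbers form the closed interval $[0,L_*]$, and that $L_*\le\ell_{n-1}$.

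Zero is admissible because $G(tx_b)\le G(x_b)$. Any nonnegative number below an admissible one is admissible. Taking $x=0$ and small $t$ excludes every $c>\ell_{n-1}$. Finally, let $x\in U$ and $t\in(0,1]$. Choose $\theta>0$ with $x+\theta\mathbf 1\in U$, and an admissible $c$ with $(1-t)(L_*-c)\le t\theta$. Then

$$tx+(1-t)L_*\mathbf 1\le t(x+\theta\mathbf 1)+(1-t)c\mathbf 1\in U,$$

so $L_*$ is admissible.

**Proof for Theorem 2.** If $L\le L_*$, then $L$ is admissible, and statement 2 follows from (8) and Lemma 1. Statement 2 clearly implies statement 3.

Suppose $L>L_*$. There is $x\in U$ such that $y(t)=tx+(1-t)L\mathbf 1\notin U$ for some $t\in(0,1)$. Since $U$ is open, there is a largest such $t$, say $t_0$.

Take the states $s,h,o_d$ with $d=\ell_1/t_0$. At $s$, action $a$ pays $0$ and leads to $o_d$. Each $b\ne a$ pays $x_b-L$ and leads to $h$. For $1\le\lambda\le1/t_0$, action $a$ has score $0$ and action $b$ has score $y_b(1/\lambda)$. The supports at $h$ and $o_d$ are constant on this range.

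At $\lambda=1/t_0$, action $a$ is dropped. Probabilities are nondecreasing in the score, so the support at $s$ lies in $B=\{b\ne a:y_b(t_0)>0\}$. At slightly smaller $\lambda$, action $a$ is in the support, and every $b\in B$ still has a higher score than $a$. The support then contains $B\cup\{a\}$. Hence $\delta$ is not nondecreasing. ∎

**Proof for Proposition 1.** If $n=2$, then $U=(-\infty,\ell_1)$. If $f'$ is convex, then $\psi$ is concave and increasing, so $G$ is convex on $(-\infty,\ell_1]$. In both cases $U$ is convex. It contains $c\mathbf 1$ for every $c<\ell_{n-1}$, so $L_*=\ell_{n-1}$.

For (4), write $\kappa(p)$ for the ratio and $c_0$ for its infimum. Then $0\le c_0\le\ell_1$. Let $c>0$, and let $y\le\ell_1\mathbf 1$ be such that $p_b=G(y_b)$ is a probability vector. If $p$ is a vertex, assume also that $c>\ell_1$. As $\theta\downarrow0$,

$$\sum_bG\big(y_b+\theta(y_b-c)\big)=1+\theta\,(\kappa(p)-c)\sum_{b:p_b>0}\frac1{\psi'(p_b)}+o(\theta).\tag{10}$$

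Indeed, coordinates with $y_b\le0$ contribute nothing, and for the others we differentiate the inverse of $\psi$. At a vertex only the left derivative at $\ell_1$ is used.

If $c>c_0$, choose $p$ with $\kappa(p)<c$ and put $y_b=\psi(p_b)$. For a vertex, $\kappa(p)=\ell_1$, so (10) applies in all cases. It shows that $x=y+\theta(y-c\mathbf 1)\in U$ for small $\theta>0$. But $(x+\theta c\mathbf 1)/(1+\theta)=y\notin U$. So $c$ is not admissible.

Now suppose that some $c\in(0,c_0)$ is not admissible. Choose a witness $x\in U$ and the largest $t_0\in(0,1)$ with $y=t_0x+(1-t_0)c\mathbf 1\notin U$. All coordinates of $y$ are below $\ell_1$, and $\sum_bG(y_b)=1$ by continuity. Maximality of $t_0$ gives $y+\theta(y-c\mathbf 1)\in U$ for small $\theta>0$. This contradicts (10), since $\kappa(p)>c$. ∎

## D Proof for Returns of a Dropped Action

The function $\sigma$ is finite and nonincreasing, and $x\in U$ exactly when $\sigma(x)>0$. Also $\sigma(x+t\mathbf 1)=\sigma(x)-t$ and $\sigma(0)=\ell_{n-1}$. It follows that

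$$\sigma(x')-\sigma(x)\le\max_b(x_b-x_b').\tag{11}$$

If $U$ is convex, then $\sigma$ is concave. The next two lemmas supply the examples.

**Lemma 3.** *Let $u^0\le\dots\le u^J$ lie in $[0,L]^{\mathcal A}$, and let $\theta>0$. There are an MDP, a state $s$ and coefficients $0<t_0<\dots<t_J$ with $\|Q_{t_j}(s,\cdot)/t_j-u^j\|_\infty\le\theta$ for all $j$.*

**Proof.** Put $u^{-1}=0$ and $u^{J+1}=L\mathbf 1$. For $T>1$, let $d_i=T^{2i-1}$ and $t_j=T^{2j}$. At $s$, action $b$ pays $0$ and leads to $o_{d_i}$ with probability $(u_b^i-u_b^{i-1})/L$, for $0\le i\le J+1$. By (9),

$$\frac{Q_{t_j}(s,\cdot)}{t_j}=\sum_{i=0}^{J+1}(u^i-u^{i-1})\,\rho\big(T^{2(i-j)-1}\big),$$

which tends to $u^j$ as $T\to\infty$. ∎

**Lemma 4.** *Let $y\ge0$ satisfy $\sigma(y)=0$. Let $w_1,\dots,w_N>0$ satisfy $y-w_j\mathbf 1\in U_{\varepsilon_j}$ and $\max_by_b+\sum_jw_j<L$. Then $(\varepsilon_1,\dots,\varepsilon_N)$ is attainable.*

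**Proof.** Put $w_0=0$, $v_{-1}=0$ and $v_j=v_{j-1}+w_j+2\theta$ for $0\le j\le N$. Choose $\theta>0$ so small that $\max_by_b+v_N\le L$.

Let both $u^{2j}$ and $u^{2j+1}$ have $a$-coordinate $v_j-\theta$. Let their other coordinates be $y+v_{j-1}\mathbf 1$ and $y+v_j\mathbf 1$, respectively. This is a nondecreasing sequence in $[0,L]^{\mathcal A}$. Lemma 3, with accuracy $\theta/4$, gives $\lambda_0<\mu_0<\dots<\lambda_N<\mu_N$ such that

$$x(\lambda_j)\le y-(w_j+\theta/2)\mathbf 1,\qquad x(\mu_j)\ge y.$$

Hence $x(\lambda_0)\in U$, $x(\lambda_j)\in U_{\varepsilon_j}$ for $j\ge1$, and $x(\mu_j)\notin U$. Apply Lemma 1. ∎

**Proof for Theorem 3(a).** Here $U$ is convex and $L_*=\ell_{n-1}$, by Proposition 1.

*The formula for $\omega$.* Let $\bar\omega(\varepsilon)$ be the right side of (5). The point $(\ell_{n-1}-\bar\omega(\varepsilon))\mathbf 1$ lies in $U_\varepsilon$, so $\omega\le\bar\omega$. For $n=2$, it is the largest point of $U_\varepsilon$, so equality holds.

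In the Tsallis case, $\psi(x)=cx^{q-1}$ for some $c>0$. Let $\|\cdot\|$ be the vector norm with exponent $1/(q-1)\ge1$. Then $U=\{x:\|x_+\|<c\}$. For $x\in U_\varepsilon$ and $t\ge0$, the triangle inequality gives

$$\big\|\big(x+(\psi(\varepsilon)+t)\mathbf 1\big)_+\big\|\le c(1-\varepsilon)^{q-1}+t(n-1)^{q-1}.$$

The right side is below $c$ when $\psi(\varepsilon)+t<\bar\omega(\varepsilon)$. Hence $\sigma(x)\ge\bar\omega(\varepsilon)$, which proves (5).

*Sufficiency.* Apply Lemma 4 with $y=\ell_{n-1}\mathbf 1$ and $w_j=\bar\omega(\varepsilon_j)$.

*Necessity.* Write

$$\lambda\,\sigma(x(\lambda))=Q_\lambda(s,a)-\tau(\lambda),\qquad \tau(\lambda)=-\lambda\,\sigma\big((Q_\lambda(s,b)/\lambda)_{b\ne a}\big).$$

The map $(v,\lambda)\mapsto-\lambda\sigma(v/\lambda)$ is jointly convex, being the perspective of a convex function. It is also nondecreasing in $v$. By Lemma 2, $\tau$ is therefore convex. Lemma 2 and (11) also give

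$$\limsup_{\lambda\to\infty}\tau(\lambda)/\lambda\le-\sigma(L\mathbf 1)=L-\ell_{n-1}.$$

So every chord slope of $\tau$ is at most $L-\ell_{n-1}$.

Take coefficients as in Definition 1. Let $\alpha_j$ and $\xi_j$ be the chord slopes of $Q_\lambda(s,a)$ and $\tau$ on $[\lambda_j,\mu_j]$. Let $\alpha_j'$ and $\xi_j'$ be their chord slopes on $[\mu_{j-1},\lambda_j]$.

On the first interval, the difference of the two functions goes from positive to nonpositive, so $\xi_j>\alpha_j$. On the second, it rises by at least $\lambda_j\omega(\varepsilon_j)$, so $\alpha_j'-\xi_j'\ge\omega(\varepsilon_j)$. Convexity of both functions now gives

$$\xi_j>\alpha_j\ge\alpha_j'\ge\xi_j'+\omega(\varepsilon_j)\ge\xi_{j-1}+\omega(\varepsilon_j)\qquad(1\le j\le N).$$

Since $\xi_0>\alpha_0\ge0$, we conclude that $\sum_j\omega(\varepsilon_j)<\xi_N\le L-\ell_{n-1}$. ∎

**Proof for Theorem 3(b).** By Lemma 2, $u_b(\lambda)=(Q_\lambda(s,b)-Q^*(s,b))/\lambda$ is nondecreasing with values in $[0,L]$. We have

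$$x_b(\lambda)=(\Delta_a-\Delta_b)/\lambda+u_b(\lambda)-u_a(\lambda).$$

The function $Z(\lambda)=u_a(\lambda)-\Delta_a/\lambda$ is nondecreasing and at most $L$. For $\mu<\lambda$, the display gives $x_b(\mu)-x_b(\lambda)\le Z(\lambda)-Z(\mu)$. By (11),

$$\omega(\varepsilon_j)\le\sigma(x(\lambda_j))-\sigma(x(\mu_{j-1}))\le Z(\lambda_j)-Z(\mu_{j-1}).$$

Summing gives $\sum_j\omega(\varepsilon_j)\le L-Z(\lambda_0)$. If $\Delta_a=0$, then $-Z(\lambda_0)\le0$. Otherwise, an optimal action $b$ gives $-Z(\lambda_0)\le x_b(\lambda_0)<\ell_1$, because $x(\lambda_0)\in U$. This proves the upper bound.

Now suppose $N\omega(\varepsilon)<L-\ell_1$. Choose $x\in U_\varepsilon$ such that $w=\sigma(x)$ satisfies $Nw<L-\ell_1$. Put $y=(x+w\mathbf 1)_+$. For every $t\ge0$ and every $b$, we have $G(y_b-t)=G(x_b+w-t)$. Hence $y\notin U$, while $y-t\mathbf 1\in U$ for $t>0$. So $\sigma(y)=0$ and $y\le\ell_1\mathbf 1$. Taking $t=w-\psi(\varepsilon)\ge0$ shows that $y-w\mathbf 1\in U_\varepsilon$. Lemma 4 applies with all $w_j=w$. ∎

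## E Proof for Prescribed Sparsity and Support Changes

We first allow each state to have only a nonempty subset of $\mathcal A$ available. Equation (3) still holds, with $M$ taken over the available actions. The next lemma restores the full action set, and we apply it at the end of each construction.

**Lemma 5.** *Given $\Lambda<\infty$, the missing actions can be added without changing $V_\lambda$ or $\pi_\lambda$ for any $\lambda\in(0,\Lambda]$.*

**Proof.** The values are uniformly bounded on $(0,\Lambda]$. Give each missing action reward $-d$ and a transition to a fixed state, and compute its Q-value from the old $V_\lambda$. For large $d$, this is at least $\Lambda\ell_1$ below the Q-value of every old action. By Lemma 1, the new actions get probability zero. Since $f(0)=0$, the old values solve the new equation (3). ∎

Put $\beta=1/\lambda$ and $W_s(\beta)=\beta V_{1/\beta}(s)$. We start from two states: $h$, and an absorbing state $o$ with a single action of reward $0$. Thus $\gamma W_h=L$ and $W_o=0$. At each stage, let $\mathcal V$ be the linear span of the function $\beta$ and the functions $W_s$ of the states built so far. Its elements are continuous on $(0,\infty)$, and it contains the constants.

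**Lemma 6.** *Let $B\subseteq\mathcal A$ be nonempty, and let $c_b\in[0,L)$ and $F_b\in\mathcal V$ for $b\in B$. For every sufficiently small $\eta>0$, one can add a state whose policy is the maximizer for the scores $(c_b+\eta F_b(\beta))_{b\in B}$. Earlier values are unchanged, and the enlarged space $\mathcal V$ contains $M((c_b+\eta F_b)_{b\in B})$.*

**Proof.** Write $F_b=\alpha_b\beta+\sum_{s'}\alpha_{b,s'}W_{s'}$, and let $C=\max|\alpha_{b,s'}|$. At the new state $s$, action $b$ pays $\eta\alpha_b$. It moves to each earlier state $s'$ with probability $\eta(C+\alpha_{b,s'})/\gamma$, and to $h$ with additional probability $c_b/L$. The remaining probability is positive for small $\eta$ and is sent to $o$. Then

$$\beta Q_{1/\beta}(s,b)=E+c_b+\eta F_b,\qquad E=\eta C\sum_{s'}W_{s'}\in\mathcal V.$$

The common term $E$ does not affect the maximizer, and $W_s=E+M((c_b+\eta F_b)_b)$. No earlier state leads to $s$. ∎

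We use two instances of $M$.

**Lemma 7.** *(i) The function $\Gamma(y)=M(y,-y)$ is convex on $\mathbb R$ and strictly convex on $[-\ell_1/2,\ell_1/2]$.*

*(ii) For a nonempty vector $v$, let $\Psi(v)=M(\ell_m,\dots,\ell_m,v)-\ell_m-\phi(1/m)$, with $m$ copies of $\ell_m$. Then $\Psi(v)=0$ if $v\le0$, and $\Psi(v)>0$ otherwise.*

**Proof.** (i) The function $\Gamma$ is a maximum of affine functions. For $|y|<\ell_1/2$, Lemma 1 shows that the maximizer $(p,1-p)$ has full support and satisfies $\psi(p)-\psi(1-p)=2y$. So the subgradient $2p-1$ is strictly increasing in $y$.

(ii) The uniform distribution on the first $m$ actions has objective value $\ell_m+\phi(1/m)$. It satisfies (7) exactly when $\nu=0$ and $v\le0$. ∎

Fix $\eta>0$ and an open interval $I$ with $\eta\bar I\subseteq[-\ell_1/2,\ell_1/2]$. Take the affine function that agrees with $\Gamma(\eta y)$ at the endpoints of $I$, and let $D_I(y)$ be this function minus $\Gamma(\eta y)$. Lemma 7(i) gives

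$$D_I(y)>0\iff y\in I.\tag{12}$$

For $F\in\mathcal V$ and small $\eta$, one application of Lemma 6 puts $\Gamma(\eta F)$ in $\mathcal V$. That single new state puts $D_I(F)$ in $\mathcal V$ for all such intervals $I$.

**Proof for Theorem 4.** (a) Let $I_j'=\{1/\lambda:\lambda\in I_j\}$. Add one state so that all the functions $D_{I_j'}(\beta)$ lie in $\mathcal V$. Since $\ell_m<L$, Lemma 6 lets us add $J$ more states that put

$$\Psi_j(\beta)=\Psi\big(\eta_jD_{I_j'}(\beta)\big)$$

in $\mathcal V$, for small $\eta_j>0$. By (12) and Lemma 7(ii), $\Psi_j$ is positive on $I_j'$ and zero elsewhere. In particular, it is bounded.

Add a final state $s$ with score $\ell_m$ on $B_0$ and score $\eta\sum_{j\ge1:\,b\in B_j}\Psi_j$ for $b\notin B_0$. Choose $\eta$ so small that $\eta\Psi_j<\ell_m$ for all $j$. There are now $J+4$ states.

For $\lambda\in I_j$, the scores are $\ell_m$ on $B_0$, a common value $v\in(0,\ell_m)$ on $B_j\setminus B_0$, and $0$ elsewhere. For actions in these three groups, the sum defining $U$ is respectively $0$, $mG(\ell_m-v)<1$, and at least $mG(\ell_m)=1$. So the support is $B_j$. For other $\lambda$, all scores outside $B_0$ vanish and the support is $B_0$.

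(b) Write the target as $m/n+(1-m/n)g$, with $0\le g\le1$. By uniform approximation and extension, we may assume that $g$ is continuous and piecewise linear, with compact support in some interval $(0,\Lambda)$.

Fix an integer $k\ge1$. For $1\le i\le k$, the set $O_i=\{g>(i-1)/k\}$ is a finite union of disjoint open intervals. By (a), there is an MDP whose final state has support $\mathcal A$ on $O_i$ and support of size $m$ elsewhere in $(0,\Lambda]$. Take the disjoint union of these $k$ MDPs. Add $T$ copies of each final state, with the same rewards and outgoing transitions. As $T\to\infty$, uniformly on $(0,\Lambda]$,

$$\delta(\lambda)\longrightarrow\frac mn+\Big(1-\frac mn\Big)\frac{\lceil kg(\lambda)\rceil}{k}.$$

This is within $1/k$ of the target.

*The converse.* Assume $L\le\ell_m$, and that $m=1$ or $f'$ is convex. We claim that

$$\lambda<\lambda',\quad|A_{\lambda'}(s)|\le m\quad\Longrightarrow\quad A_\lambda(s)\subseteq A_{\lambda'}(s).\tag{13}$$

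Let $B=A_{\lambda'}(s)$, and suppose $a\in A_\lambda(s)\setminus B$. At $\lambda'$, (7) gives $z_a\le\nu$, so $\sum_{b\in B}G(x_b(\lambda'))\ge1$. At $\lambda$, we have $x(\lambda)\in U$. By (8), $x_b(\lambda')\le tx_b(\lambda)+(1-t)\ell_m<\ell_1$. For $m=1$, this is already a contradiction. If $f'$ is convex, then $G$ is convex on $(-\infty,\ell_1]$, and

$$\sum_{b\in B}G(x_b(\lambda'))\le t\sum_{b\in B}G(x_b(\lambda))+(1-t)\frac{|B|}m<1,$$

again a contradiction. This proves (13), which rules out (a) with $B_1=\mathcal A$.

At $\lambda$, the fraction of states without full support is at most $n(1-\delta(\lambda))$. By (13), every other state has at least $m+1$ actions in its support at $\lambda'$. Hence

$$\delta(\lambda')\ge\frac{m+1}n\big(1-n(1-\delta(\lambda))\big).$$

A target that decreases from $1$ to $m/n$ cannot be approximated, so (b) fails too. ∎

**Proof for Theorem 5.** (a) By Theorem 2, the supports are nested. Every change increases their total size, which lies between $|\mathcal S|$ and $n|\mathcal S|$.

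(b) Say that $F$ has $N$ *alternations* if it takes nonzero values of alternating sign at some points $\beta_0<\dots<\beta_N$ in $[1,2]$. The function $2\beta-3\in\mathcal V$ has one alternation. Put $j=n-m$. We show that two new states multiply the number of alternations by $2j$.

Let $F\in\mathcal V$ have $N$ alternations, and scale it so that $|F(\beta_i)|\ge1$ for all $i$. Choose $-1<y_0<\dots<y_j<1$, and let $I_i=(y_{i-1},y_i)$. One new state puts all the $D_{I_i}(F)$ in $\mathcal V$. A second, with $m+j=n$ actions, puts $\Phi(F)$ in $\mathcal V$, where

$$\Phi(y)=\Psi\big(\eta'D_{I_1}(y),\dots,\eta'D_{I_j}(y)\big)$$

for a small $\eta'>0$. By (12) and Lemma 7(ii), $\Phi$ vanishes at every $y_i$ and is positive at the midpoint of every $I_i$. Choose $\theta>0$ below all these midpoint values.

Between two consecutive points $\beta_i$, the intermediate value theorem gives $2j+1$ successive points at which $F$ takes these endpoints and midpoints in monotone order. At those points, $\Phi(F)-\theta$ has signs $-,+,-,\dots,+,-$. Thus $\Phi(F)-\theta\in\mathcal V$ has $2jN$ alternations.

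After $k$ rounds, we have $2k+2$ states and some $F\in\mathcal V$ with $(2j)^k$ alternations. Add a state with $m$ actions of score $\ell_m$ and one action $a$ of score $\eta F$. By Lemma 1, $a$ is in the support exactly when $mG(\ell_m-\eta F)<1$, that is, when $F>0$. Lemma 5 with $\Lambda=1$ completes the construction.

(c) We use the bound of Basu, Pollack and Roy [14]. For at most $N$ real polynomials of degree at most $2$ in $k\le N$ variables, the realizations of all sign conditions have at most

$$\sum_{i=0}^k\binom Ni4^i\cdot2\cdot3^{k-1}\le(12eN/k)^k\tag{14}$$

connected components in total.

Let $k=|\mathcal S|+1$, and treat $(\beta,W)\in\mathbb R^k$ as variables. The scores $z(s,b)=\beta r(s,b)+\gamma\,\mathbb E_{s'|s,b}W_{s'}$ are linear. There are at most $kn^2$ differences of scores at a common state. By (14), there are at most $(12en^2)^k$ joint orderings of the scores within states, ties included. A support is determined by the ordering and its size. So at most $(12en^3)^k$ support patterns occur.

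Fix a pattern $(B_s)_s$, and define the affine functions

$$\nu_s=\frac{\sum_{b\in B_s}z(s,b)-1}{|B_s|},\qquad p(s,b)=z(s,b)-\nu_s.$$

By (3) and (7), this pattern occurs at $\lambda=1/\beta$ exactly when $\beta>0$ and some $W$ satisfies, for all $s$,

$$p(s,b)>0\ \ (b\in B_s),\qquad p(s,b)\le0\ \ (b\notin B_s),$$

$$W_s=\sum_{b\in B_s}\big(p(s,b)z(s,b)+f(p(s,b))\big).$$

Since $f$ is quadratic, the solution set is a union of realizations of sign conditions on at most $2nk$ polynomials of degree at most $2$. By (14), it has at most $(24en)^k$ components, and so does its projection to the $\beta$-axis. Summing over patterns gives

$$K\le(288e^2n^4)^k\le(7n)^{4k}.\qquad∎$$
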